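# Extension of Inverse Strongly Monotone Operators and the Failure of Duality between Markov Cotype 2 and Markov Type 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of extending an inverse strongly monotone operator from an arbitrary subset of a real Banach space to the whole space. We construct a superreflexive space $E$ in which this is always possible, with the constant divided by 200, although $E$ does not have Markov type 2 and extension fails in a closed subspace of $E$. The dual $E^*$ has Markov cotype 2 in Ball's linear sense, while one of its quotients does not. Thus Pisier's duality between cotype 2 and type 2 has no Markov analogue, even for superreflexive spaces. We also obtain the corresponding results for strongly monotone operators.

## 1. Introduction

All Banach spaces in this paper are real. We write $E^*$ for the dual of $E$ and $\langle x,x^*\rangle$ for the pairing. Given a closed convex set $C\subset E$ and $A:C\to E^*$, the variational inequality problem [1] asks for $z\in C$ with $\langle x-z,Az\rangle\ge0$ for every $x\in C$. Many methods for this problem assume that $A$ is *$\alpha$-inverse strongly monotone* for some $\alpha>0$, which means that

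$$\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2 \tag{1}$$

for all $x,y$ in its domain.

Iiduka and Takahashi [2] proved strong convergence of a hybrid method for such an operator defined on all of $E$. Kimura and Nakajo [3] treated operators that are given only on $C$. In a Hilbert space, every operator of the second kind is the restriction of one of the first kind. Indeed, (1) then says that $I-2\alpha A$ is nonexpansive, so the following holds.

**Theorem 1** (Kirszbraun [4], Valentine [5]; see also Minty [6]). *Every $\alpha$-inverse strongly monotone operator on a subset of a Hilbert space has an $\alpha$-inverse strongly monotone extension to the whole space.*

Bauschke and Wang [7] gave a constructive proof. Bauschke, Wang, and Yao [8] obtained an extension theorem for generalized resolvents in reflexive spaces, which concerns mappings into $E$ rather than $E^*$. We say that $E$ has the *extension property* if every inverse strongly monotone operator from a nonempty subset of $E$ into $E^*$ has an inverse strongly monotone extension to $E$, possibly with a smaller constant.

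To carry Kirszbraun's theorem for Lipschitz mappings beyond Hilbert spaces, Ball [9] introduced Markov type 2 and Markov cotype 2. He proved that 2-uniformly convex spaces have Markov cotype 2. Naor, Peres, Schramm, and Sheffield [10] proved that their duals, the 2-uniformly smooth spaces, have Markov type 2.

For the Rademacher notions, Pisier [11] proved a general duality theorem: a space of nontrivial type, in particular a superreflexive space, has cotype 2 if and only if its dual has type 2. Consequently, cotype 2 passes to the quotients of such a space. Recent preprints show that nontrivial Markov type implies superreflexivity [12], and that $\ell_1$ has the weaker, metric form [13] of Markov cotype 2 [14]. Since $\ell_1$ has trivial type, these results do not decide whether Pisier's theorem has a Markov analogue.

Starting from the class of operators in [3], we consider the following conditions.

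(a) $E$ has Markov type 2.

(b) $E$ has the extension property.

(c) There are an inverse strongly monotone $A:E\to E^*$ and $c>0$ with $\langle x,Ax\rangle\ge c\|x\|^2$ for all $x\in E$.

Short arguments give (a) ⇒ (b) ⇒ (c). Our main result is that neither implication can be reversed, even for superreflexive spaces (Theorem 15). It follows from the construction of a superreflexive space of Markov cotype 2 whose dual fails Markov type 2 and one of whose quotients fails Markov cotype 2 (Theorem 10).

## 2. Preliminaries

We use the convention $0/0=0$. A Banach space $X$ has *Markov type 2* with constant $K$ if

$$\mathbb E\|f(Z_s)-f(Z_0)\|^2\le Ks\,\mathbb E\|f(Z_1)-f(Z_0)\|^2 \tag{2}$$

for every stationary reversible Markov chain $(Z_s)$ on a finite set $V$, every $f:V\to X$, and every $s\ge1$.

It has *Markov cotype 2* with constant $K$ if

$$\mathbb E\tau\cdot\mathbb E\|h(Z_1)-h(Z_0)\|^2\le K\,\mathbb E\|f(Z_\tau)-f(Z_0)\|^2,\qquad h(i)=\mathbb E[f(Z_\tau)\mid Z_0=i], \tag{3}$$

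whenever the transition matrix is symmetric, $Z_0$ is uniform, and $\tau$ is an independent geometric random variable on $\{0,1,\dots\}$. This is Ball's linear notion [9]. In both definitions, $K$ is the square of the customary constant.

A *form* on $V$ is a function $\omega$ on $V\times V$ with $\omega(j,i)=-\omega(i,j)$. An example is $\nabla u(i,j)=u_j-u_i$.

**Lemma 2.** *Let $\omega$ be an $X$-valued form, $\omega_s=\sum_{r\le s}\omega(Z_{r-1},Z_r)$, and $g(i)=\mathbb E[\omega_\tau\mid Z_0=i]$. If $X$ satisfies (2) or (3), then that inequality remains true with $f(Z_s)-f(Z_0)$ replaced by $\omega_s$ and $h(Z_1)-h(Z_0)$ replaced by $\omega_1+\nabla g(Z_0,Z_1)$.*

*Proof.* The values of $\omega$ generate a group isomorphic to some $\mathbb Z^k$. Let $Q$ be a cube in this group. From $(i,y)\in V\times Q$, choose $j$ as the original chain does. Move to $(j,y+\omega(i,j))$ if this point is in $V\times Q$, and otherwise stay.

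This chain is reversible for the product of the original stationary law and the uniform law. It is symmetric if the original chain is. Apply the inequality to $f(i,y)=y$ and let $Q$ grow. The steps of $f$ are bounded, and the probability of a refused move within any fixed number of steps tends to 0. Hence both sides converge to the stated expressions. □

A *network* consists of a finite set $V$, symmetric weights $w_{ij}\ge0$, and a set $S\subset V$ to which every vertex is joined by a path of positive weights. An *edge* is an ordered pair $e=(i,j)$ with $w_e>0$. Put $w_i=\sum_jw_{ij}$. The *stopped walk* moves from $i$ to $j$ with probability $w_{ij}/w_i$ and stops as soon as it is in $S$.

A function $u$ is *harmonic* if $\sum_jw_{ij}(u_i-u_j)=0$ for all $i\notin S$, and *superharmonic* if these sums are nonnegative. If $u$ is harmonic, then $u_i$ is the expected value of $u$ at the end of the stopped walk from $i$.

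An *excursion* is a path $\gamma=(\gamma_0,\dots,\gamma_k)$, $k\ge1$, whose ends are in $S$ and whose other vertices are not. We put

$$e_s=(\gamma_{s-1},\gamma_s),\qquad \omega(\gamma)=\sum_s\omega(e_s),\qquad \nu(\gamma)=\frac{w_{e_1}\cdots w_{e_k}}{w_{\gamma_1}\cdots w_{\gamma_{k-1}}}.$$

The measure $\nu$ is finite and invariant under the reversal $\gamma\mapsto\bar\gamma$, and the length has an exponential tail. We write $\|\cdot\|_w$ and $\|\cdot\|_\nu$ for the $L_2$ norms over edges and over excursions.

The pairs $(\gamma,s)$ with $e_s=(i,j)$ have total mass $w_{ij}$. After normalization, the reversed part before $e_s$ and the part after $e_s$ are independent stopped walks from $i$ and $j$. Therefore

$$\int\sum_sa(e_s)\,d\nu=\sum_ew_ea(e),\qquad \int\langle\omega(\gamma),\nabla u(\gamma)\rangle\,d\nu=\sum_ew_e\langle\omega(e),\nabla u(e)\rangle \tag{4}$$

for every function $a$, every form $\omega$, and every harmonic $u$.

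We say that $X$ satisfies the *trace inequality* with constant $K$ if

$$\|\nabla u\|_w^2\le K\|\nabla u\|_\nu^2 \tag{5}$$

for all networks and all harmonic $u:V\to X$. By (4), Hilbert spaces satisfy it with equality and $K=1$.

**Lemma 3.** *The trace inequality implies Markov cotype 2 with the same constant.*

*Proof.* Let $(a_{ij})$ be the transition matrix and let $\mathbb P(\tau=s)=(1-\theta)\theta^s$. Put $w_{ij}=\theta a_{ij}$. Attach to each $i$ a new vertex $i'\in S$ with weight $1-\theta$ and value $f(i)$. The harmonic extension is $h$, and the excursions from $i'$ to $j'$ have mass $(1-\theta)\mathbb P(Z_\tau=j\mid Z_0=i)$. Thus (5) gives (3). □

A *martingale* on excursions is a sum $\sum_sd_s$ of uniformly bounded increments that vanish after the end of $\gamma$. Here $d_s$ depends only on $\gamma_0,\dots,\gamma_s$ and, for $s\ge2$, has conditional mean 0 given $\gamma_0,\dots,\gamma_{s-1}$. Orthogonality of increments and Doob's inequality hold as usual. The next lemma is the forward–backward decomposition of Lyons and Zheng [15], which was also used in [10].

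**Lemma 4.** *Let $\omega$ be a form with values in a finite-dimensional Hilbert space, and let $p$ be a seminorm. There is a martingale $\xi=\sum_sd(e_s)$ such that*

$$\omega(\gamma)=\tfrac12\bigl(\xi(\gamma)-\xi(\bar\gamma)\bigr),\qquad\|d\|_w\le\|\omega\|_w,\qquad\|p(d)\|_w\le2\|p(\omega)\|_w.$$

*In particular, $\|\omega\|_\nu\le\|\omega\|_w$.*

*Proof.* Put $d(i,j)=\omega(i,j)-b_i$, where $b_i=\sum_jw_{ij}\omega(i,j)/w_i$ for $i\notin S$ and $b_i=0$ on $S$. The sum of the $b_i$ along $\gamma$ is unchanged by reversal. Centering decreases the Hilbert space norm, and Jensen's inequality gives the bound for $p$. □

We also need the following criterion.

**Theorem 5** (James [16]). *If $X$ is not superreflexive, then for every $k$ there are $z_1,\dots,z_k\in X$ and $z_1^*,\dots,z_k^*\in X^*$, all of norm at most 1, such that $\langle z_i,z_j^*\rangle$ equals $1/2$ for $j\le i$ and $0$ for $j>i$.*

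For $k=2^T$, the averages of the $z_i$ over dyadic blocks form a martingale in the unit ball with $T$ increments, each of norm at least $1/4$.

## 3. Main Results

Let $\Omega$ be a finite set with a positive measure $\sigma$, and let $H=L_2(\sigma)$, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. Given a function $k$ on $]0,1[$, we call a nonempty family $\mathcal U$ of subsets of $\Omega$ *$k$-regular* if it satisfies the following:

(i) $\sigma(U)\le1$ for all $U\in\mathcal U$;

(ii) $\mathcal U$ is closed under intersections;

(iii) for all $U\in\mathcal U$ and $\eta\in\,]0,1[$, the set $\{1_{U\cap U'}:U'\in\mathcal U\}$ contains an $\eta$-net of itself with at most $k(\eta)$ elements.

We put

$$|f|_*=\max_{U\in\mathcal U}|(f,1_U)|,\qquad |z|_{\mathcal U}=\inf\Bigl\{\sum_U|a_U|:z=\sum_Ua_U1_U\Bigr\}.$$

On $\mathbb R^{\mathcal U}$, the $\ell_1$ and $\ell_2$ norms are denoted by $|\cdot|_1$ and $|\cdot|_2$.

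Two consequences of these conditions will be used. First, the family of all products $U\times U'$ is regular in $\Omega\times\Omega$, with the function $k(\eta/2)^2$.

Second, for each $U$ and $\eta$ there are linear operators $Q_U,R_U$ on $H$ with

$$1_Ux=Q_Ux+R_Ux,\qquad|Q_Ux|_{\mathcal U}\le k(\eta)\eta^{-2}|x|,\qquad|R_U1_{U'}|\le2\eta\quad(U'\in\mathcal U). \tag{6}$$

Indeed, let $\{v_i\}$ be the net in (iii) and put $\Sigma x=\sum_i(x,v_i)v_i$. Let $Q_U$ be the spectral projection of $\Sigma$ for the eigenvalues greater than $\eta^2$, and let $R_Ux=(I-Q_U)(1_Ux)$. We have $Q_Ux=\Sigma y$ with $|y|\le\eta^{-2}|x|$, which gives the first estimate. For $v=(I-Q_U)v_i$ we have $|v|^4=(v,v_i)^2\le(\Sigma v,v)\le\eta^2|v|^2$, which gives the second.

**Lemma 6.** *For every $k$ and $\varepsilon>0$ there is $C$ with the following property. Let $\mathcal U$ be $k$-regular. On any network, let $\mu:V\to[0,\infty[^{\mathcal U}$ be superharmonic and vanish on $S$. Put $c=|\mu|_1$ and $u=\sum_U\mu(U)1_U$. Then there are $a_e,b_e\ge0$ such that*

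$$|(f,\nabla u(e))|\le a_e|f|+b_e|f|_*\quad(f\in H),\qquad\|a\|_w\le\varepsilon\|\nabla c\|_w,\qquad\|b\|_w\le C\|\nabla c\|_w.$$

*Proof.* We may assume that $\|\nabla c\|_w=1$. For $i\notin S$, put $m_i=\sum_jw_{ij}(\mu_i-\mu_j)\ge0$. Let $M:[0,\infty[^{\mathcal U}\to\mathbb R^{\mathcal U}$ satisfy $\max_U|M(\mu)(U)|\le\theta|\mu|_1$. Summation by parts gives

$$\sum_ew_e\,\nabla\mu(e)\cdot\nabla(M\circ\mu)(e)=2\sum_{i\notin S}m_i\cdot M(\mu_i)\le2\theta\sum_{i\notin S}|m_i|_1c_i=\theta. \tag{7}$$

We apply this to three mappings. The first is $M(\mu)(U)=(1_U,u)$, and it gives $\|\nabla u\|_w\le1$.

For the other two, let $\mu$ run affinely from $\mu_i$ to $\mu_j$ in unit time along each edge $e=(i,j)$. A dot denotes the time derivative. Edges with $\mu_i=\mu_j=0$ may be ignored. Put

$$\lambda=\mu/c,\qquad\rho=u/c,\qquad x=\dot u=\nabla u(e).$$

Then $0\le\rho\le1$ and $\int\rho\,d\sigma\le1$.

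Fix an integer $r\ge1$ and let $\psi(s)=\int_0^s(1-t)^{2r}dt$. The mapping $M(\mu)(U)=c\,(1_U,\psi(\rho))$ has $\theta=1/(2r)$, and

$$\dot\mu\cdot\dot M=|(1-\rho)^rx|^2+\dot c\,\bigl(x,\psi(\rho)-\rho\psi'(\rho)\bigr).$$

On $[0,1]$ we have $0\le\psi(s)-s\psi'(s)\le\min\{s,1/(2r)\}$. Hence the last term is at most $|\dot c||x|/\sqrt{2r}$ in absolute value, and (7) yields

$$\sum_ew_e\int_0^1|(1-\rho)^rx|^2\le\frac2{\sqrt r}. \tag{8}$$

Next, fix $\eta$ in (6) and put $L(\mu,\mu')=\sum_U\mu'(U)|R_Uu|^2/c$, where $u$ and $c$ are computed from $\mu$. Let $M=\partial_\mu L-\partial_{\mu'}L$, evaluated at $\mu'=\mu$. This is Rockafellar's operator of a saddle function [17], restricted to the diagonal. Explicitly,

$$M(\mu)(U')=c\sum_U\lambda(U)\bigl(2(R_U\rho,R_U1_{U'})-|R_U\rho|^2\bigr)-c\,|R_{U'}\rho|^2.$$

Since $|R_U\rho|\le2\eta$, we may take $\theta=16\eta^2$. The mixed derivatives of $L$ cancel in $\dot\mu\cdot\dot M$, and $L$ is linear in $\mu'$. Therefore

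$$\dot\mu\cdot\dot M=2\sum_U\lambda(U)|R_U(x-\dot c\rho)|^2\ge\sum_U\lambda(U)|R_Ux|^2-8\eta^2\dot c^2,$$

and (7) yields

$$\sum_ew_e\int_0^1\sum_U\lambda(U)|R_Ux|^2\le24\eta^2. \tag{9}$$

Finally, put $g=\sum_{s=0}^{r-1}(1-\rho)^s$. Since $1=(1-\rho)^r+g\rho$, we have at each time

$$x=\Bigl[(1-\rho)^rx+g\sum_U\lambda(U)R_Ux\Bigr]+g\sum_U\lambda(U)Q_Ux.$$

Let $a_e$ be the time integral of the norm of the bracket. As $0\le g\le r$, (8) and (9) give $\|a\|_w\le\sqrt2\,r^{-1/4}+5r\eta$. This is at most $\varepsilon$ if we choose $r$ large and then $\eta$ small.

By (ii), multiplication by $1-\rho$ at most doubles $|\cdot|_{\mathcal U}$. So the remaining term allows $b_e=C|x|$ with $C=2^rk(\eta)\eta^{-2}$. □

The following is a pathwise martingale inequality in the spirit of [18].

**Lemma 7.** *Let $0=N_0\le N_1\le\dots\le N_l$ and let $x_s$ be real numbers with $|x_s|\le N_s$. Put $d_s=x_s-x_{s-1}$ and $h_s=x_s/N_s$. Then, for $0<\kappa\le1$,*

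$$\frac{x_l^2}{N_l}\le2\sum_sh_{s-1}d_s+\frac2\kappa\sum_s\frac{d_s^2}{N_s}+\kappa\sum_sh_{s-1}^2(N_s-N_{s-1}).$$

*Proof.* With $h=h_{s-1}$ and $\Delta=N_s-N_{s-1}$, we have

$$\frac{x_s^2}{N_s}-\frac{x_{s-1}^2}{N_{s-1}}=2hd_s-h^2\Delta+\frac{(d_s-h\Delta)^2}{N_s}.$$

Use $(d_s-h\Delta)^2\le(1+1/\kappa)d_s^2+(1+\kappa)h^2\Delta^2$ and $\Delta\le N_s$, and sum over $s$. □

We now prove the central estimate. A form that is small on every set of $\mathcal U$ may still have a large sum along an excursion, on a set that depends on the excursion. The lemma says that the coordinates of a harmonic function cannot locate that set.

**Lemma 8.** *For every $k$ and $\varepsilon>0$ there is $\delta=\delta_k(\varepsilon)>0$ with the following property. Let $\mathcal U$ be $k$-regular. On any network, let $t:V\to\ell_2(\mathcal U)$ be harmonic, and let $\omega$ be an $H$-valued form with $\|\omega\|_w\le1$ and $\||\omega|_*\|_w\le\delta$. Then*

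$$\int\Bigl(\sum_U\nabla t_U(\gamma)^2\,(\omega(\gamma),1_U)^2\Bigr)^{1/2}d\nu\le\varepsilon\|\nabla t\|_w. \tag{10}$$

*Proof.* We assume that $\|\nabla t\|_w=1$ and $\delta\le1/2$. Let $\xi$ be the martingale of Lemma 4, with increments $d_s$ and partial sums $\xi_s$. By reversal and the triangle inequality, it suffices to prove (10) with $\xi$ in place of $\omega(\gamma)$.

*Step 1: a majorant for $(\xi,1_U)^2$.* Put

$$N_s=\max_{r\le s}|\xi_r|+\Bigl(\sum_{r\le s}|d_r|_*^2\Bigr)^{1/2},\qquad\Xi=\sum_s\frac{\xi_{s-1}}{N_{s-1}}\otimes d_s.$$

The final value $N$ satisfies $\|N\|_\nu\le2+2\delta\le3$. The martingale $\Xi$ takes values in $L_2(\sigma\times\sigma)$. With respect to the product family, its increments satisfy $|d\Xi_s|\le|d_s|$ and $|d\Xi_s|_*\le|d_s|_*$.

Apply Lemma 7 to $(\xi_s,1_U)$ with $\kappa=\sqrt\delta$, and use $\sum_s|d_s|_*^2/N_s\le2(\sum_s|d_s|_*^2)^{1/2}$. We obtain

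$$0\le\frac{(\xi,1_U)^2}N\le2(\Xi,1_{U\times U})+R,\qquad\|R\|_\nu\le11\sqrt\delta, \tag{11}$$

where $R$ does not depend on $U$.

*Step 2: an additive functional.* Put $q_e=|\nabla t(e)|_2^2$ and $Q_s=\sum_{r\ge s}q_{e_r}$. Let $\mathbb E_s$ be the conditional expectation given $\gamma_0,\dots,\gamma_s$. By the Markov property, $\mathbb E_s\sqrt{Q_s}$ depends only on $e_s$, and we denote it by $\theta(e_s)$. Since $\theta(e_s)\le\mathbb E_s\sqrt{Q_1}$, Doob's inequality gives $\|\max_s\theta(e_s)\|_\nu\le2$. Define

$$\varphi(e)=\Bigl(\frac{\nabla t_U(e)^2}{\theta(e)}\Bigr)_{U\in\mathcal U},\qquad\Lambda=\sum_s\varphi(e_s).$$

Then $|\varphi(e)|_1=q_e/\theta(e)\le\sqrt{q_e}$. By Jensen's inequality,

$$\mathbb E_s\sum_{r\ge s}|\varphi(e_r)|_1\le\mathbb E_s\sum_{r\ge s}\frac{q_{e_r}}{\sqrt{Q_r}}\le2\theta(e_s).$$

Expanding the square, we get $\||\Lambda|_1\|_\nu^2\le4\sum_ew_e|\varphi(e)|_1\theta(e)=4$.

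Let $\mu_i$ be the expected sum of $\varphi$ along the stopped walk from $i$. Then $\mu$ is nonnegative, superharmonic, and zero on $S$. Moreover, $\Lambda$ is the final value of the martingale with increments $\varphi(e_s)+\nabla\mu(e_s)$. For $c=|\mu|_1$, orthogonality gives $\||\varphi|_1+\nabla c\|_w\le2$, so $\|\nabla c\|_w\le3$.

Apply Lemma 6 to the product family with a tolerance $\varepsilon_1$, placing the mass $\mu(U)$ on $U\times U$. By orthogonality of increments,

$$\int\sum_U\Lambda(U)(\Xi,1_{U\times U})\,d\nu=\int\sum_{s,U}(\varphi+\nabla\mu)(e_s)(U)\,(d\Xi_s,1_{U\times U})\,d\nu\le2\delta+3\varepsilon_1+6C\delta. \tag{12}$$

Here $C$ depends only on $k$ and $\varepsilon_1$.

*Step 3: a majorant for $\nabla t_U(\gamma)^2$.* Put

$$N_s'=\max_{r\le s}\max\{|t(\gamma_r)-t(\gamma_0)|_2,\ \theta(e_r)\},\qquad N'_0=0.$$

The final value satisfies $\|N'\|_\nu\le4$. Applying Lemma 7 to each coordinate of $t(\gamma_s)-t(\gamma_0)$, we obtain

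$$\frac{\nabla t_U(\gamma)^2}{N'}\le\Psi(U)+\frac2\kappa\Lambda(U)+\kappa\Theta(U). \tag{13}$$

The vectors $h_s$ of that lemma lie in the unit ball of $\ell_2(\mathcal U)$. Hence $\Psi$ is a martingale with $|d\Psi_s|_1\le2|\nabla t(e_s)|_2$, and $|\Theta|_1\le N'$. In particular,

$$\Bigl\|\sum_U\Psi(U)\Bigr\|_\nu\le2,\qquad\int\sum_U\Psi(U)(\Xi,1_{U\times U})\,d\nu\le4\delta,\qquad\int\sum_U\Theta(U)(\Xi,1_{U\times U})\,d\nu\le4.$$

The first two bounds use orthogonality, and the third uses $\|\Xi\|_\nu\le1$.

*Step 4: conclusion.* Multiply (11) by (13), sum over $U$, and integrate. Using (12), we get

$$\int\frac{\sum_U\nabla t_U(\gamma)^2(\xi,1_U)^2}{NN'}\,d\nu\le11\sqrt\delta\Bigl(6+\frac4\kappa\Bigr)+8\delta+8\kappa+\frac4\kappa(2\delta+3\varepsilon_1+6C\delta).$$

Choose $\kappa$, then $\varepsilon_1$, and then $\delta$, so that the right side is at most $\varepsilon^2/12$. Since $\int NN'\,d\nu\le12$, the Cauchy–Schwarz inequality gives (10). □

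We turn to the construction. It uses weighted sums of $K$-functionals, as in the work of Pisier and Xu [19]. Recording all subpaths of a given length is suggested by the counting quasimorphisms of Brooks [20].

Fix an integer $m\ge1$ and put $k(\eta)=25\eta^{-4}$. Let $\varepsilon_m=1$. For $j=m-1,\dots,0$, choose a power $\varepsilon_j$ of $1/2$ such that

$$\varepsilon_j\le\frac{\varepsilon_{j+1}^2}{32},\qquad\varepsilon_j\le\delta_k\Bigl(\frac{\varepsilon_{j+1}^8}{12\cdot2^{m/2}}\Bigr). \tag{14}$$

Put $n=6\varepsilon_0^{-6}$ and $l_j=n\varepsilon_j^6/6$. These are integers, with $1=l_0<\dots<l_m<n$ and $l_j/l_{j+1}\le\varepsilon_{j+1}$.

Finite regular graphs of any given degree at least 3 and arbitrarily large girth exist [21]. Let $G$ be one of degree $16n^2$ and girth greater than $2n$. A *segment* is a directed nonbacktracking path in $G$ of length at most $n$, possibly empty. There is at most one segment from a given vertex to another. Hence the directed edges common to two segments $I,I'$ form a segment $I\cap I'$.

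Let $W_j$ be the set of segments of length $l_j$, and give each of them the mass $\sigma_j=2^{j-m-1}/n$. Put

$$\Omega_j=W_0\cup\dots\cup W_j,\qquad\Omega=\Omega_m,\qquad U(I)=\{J\in\Omega:J\subset I\}.$$

The family $\mathcal U$ of all sets $U(I)$ is $k$-regular. Indeed, removing an end edge of $I$ decreases $\sigma(U(I))$ by at most $1/n$, which gives (i). The identity $U(I)\cap U(I')=U(I\cap I')$ gives (ii). For (iii), round the ends of a subsegment of $I$ inward to a grid of mesh $\max\{1,\lfloor\eta^2n/2\rfloor\}$. This changes the measure by at most $\eta^2$, and the grid has at most $5\eta^{-2}$ points.

Let $\mathcal U_j=\{U\cap\Omega_j:U\in\mathcal U\}$. For $x\in H$, define

$$p_j(x)=\inf\bigl\{(|y|^2+\varepsilon_j^2|z|_{\mathcal U_j}^2)^{1/2}:x1_{\Omega_j}=y+z\bigr\},\qquad\|x\|^2=\sum_{j=0}^m4^{-j}p_j(x)^2.$$

Let $X_m$ be $H$ with the norm $\|\cdot\|$. Let $Y_m$ be its quotient under the restriction $x\mapsto x1_{W_0}$.

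On functions supported in $\Omega_j$, the norm dual to $p_j$ is

$$p_j^*(f)=(|f|^2+\varepsilon_j^{-2}|f|_*^2)^{1/2}.$$

We also have

$$|x1_{\Omega_j}|\le\frac{2p_j(x)}{\varepsilon_j},\qquad p_m(x)\le|x|\le\sqrt2\,p_m(x),\qquad\|1_{U(I)}\|^2\le\sum_j4^{-j}\varepsilon_j^2\le2\cdot4^{-m}. \tag{15}$$

The next lemma recovers the coordinates in $\Omega_j$ from those in $W_{j+1}$. It is essential that the first constant is absolute.

**Lemma 9.** *Let $j<m$ and $x\in H$, and let $f$ be supported in $\Omega_j$. Then*

$$|(f,x)|\le6\,p_{j+1}(x)|f|+\frac{6\cdot2^{m/2}}{\varepsilon_{j+1}^7}\Bigl(\sum_{P\in W_{j+1}}\sigma_{j+1}x(P)^2(f,1_{U(P)})^2\Bigr)^{1/2}.$$

*Proof.* Write $\varepsilon=\varepsilon_{j+1}$, $l=l_{j+1}$, and $N=\varepsilon^{-2}$. We may assume that $p_{j+1}(x)=1$. Then $x1_{\Omega_{j+1}}$ is within distance 1 of $\varepsilon^{-1}$ times a convex combination of functions $\pm1_U$ with $U\in\mathcal U_{j+1}$.

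Following Maurey [22], replace this combination by the mean of $N$ independent samples. The mean square error is at most $1/N$. Hence there are segments $I_1,\dots,I_N$ and signs such that

$$x1_{\Omega_{j+1}}=y+z,\qquad|y|\le2,\qquad z=\frac1{\varepsilon N}\sum_{r=1}^N\pm1_{U(I_r)\cap\Omega_{j+1}}.$$

Both the norm and the values of $z$ are bounded by $1/\varepsilon$.

Call $P\in W_{j+1}$ *clean* if it is contained in some $I_r$ and every $I_r$ that shares a directed edge with $P$ contains $P$. Define

$$Tv=\frac1l\sum_{P\text{ clean}}v(P)\,1_{U(P)\cap\Omega_j}.$$

For $J\in\Omega_j$, let $n_J$ be the number of clean $P$ containing $J$. All these $P$ lie in a single $I_r$, so $n_J\le l$. Also, $\sigma(U(P)\cap\Omega_j)\le l\sigma_{j+1}$. The Cauchy–Schwarz inequality now gives $|Tv|\le|v|$.

If $P$ is clean and $J\subset P$, then $z(J)=z(P)$. Thus $Tz(J)=(n_J/l)z(J)$ for $J\in\Omega_j$.

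On each $I_r$, mark the ends of all nonempty intersections $I_r\cap I_{r'}$, including $r'=r$. Let $i\le j$. If $J\in W_i$ lies in $I_r$ at distance at least $l$ from its marks, then $n_J=l-l_i+1$, and so $1-n_J/l\le\varepsilon$. There are at most $2N^2$ marks, and each excludes at most $3l$ segments of each length. Hence the remaining $J\in\Omega_j$ in the support of $z$ have measure at most $6N^2l/n=\varepsilon^2$. It follows that $|z1_{\Omega_j}-Tz|\le2$, and therefore

$$|x1_{\Omega_j}-Tx|\le|y|+|Ty|+2\le6.$$

There are at most $Nn$ clean segments. The Cauchy–Schwarz inequality bounds $|(f,Tx)|$ by the second term in the statement, because $\sqrt{Nn}/(l\sqrt{\sigma_{j+1}})\le6\cdot2^{m/2}\varepsilon^{-7}$. □

Let $X$ be the $\ell_2$-sum of $\ell_2,X_1,X_2,\dots$, and let $Y$ be the $\ell_2$-sum of $\ell_2,Y_1,Y_2,\dots$. Then $Y$ is a quotient of $X$.

**Theorem 10.** *The space $X$ is superreflexive and satisfies the trace inequality with constant 200. In particular, it has Markov cotype 2. Its dual $X^*$ does not have Markov type 2, and its quotient $Y$ does not have Markov cotype 2.*

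*Proof.* We first prove the trace inequality. Let $u$ be an $X_m$-valued harmonic function and let $j<m$. Choose a form $\omega$, with values supported in $\Omega_j$, such that

$$\|p_j^*(\omega)\|_w\le1,\qquad\sum_ew_e(\omega(e),\nabla u(e))=\|p_j(\nabla u)\|_w.$$

Then $\||\omega|_*\|_w\le\varepsilon_j$, and $\||\omega|\|_\nu\le1$ by Lemma 4.

Put $t_{U(P)}=\sqrt{\sigma_{j+1}}\,u(P)$ for $P\in W_{j+1}$, and let the other coordinates of $t$ vanish. The function $t$ is harmonic. By (4) and (15),

$$\|\nabla t\|_w=\|\nabla t\|_\nu\le\frac2{\varepsilon_{j+1}}\|p_{j+1}(\nabla u)\|_\nu.$$

Using (4), Lemma 9, Lemma 8, and (14), we obtain

$$\|p_j(\nabla u)\|_w=\int(\omega(\gamma),\nabla u(\gamma))\,d\nu\le(6+1)\|p_{j+1}(\nabla u)\|_\nu.$$

For $j=m$, (15) gives $\|p_m(\nabla u)\|_w^2\le2\|p_m(\nabla u)\|_\nu^2$. Summing the squares with the weights $4^{-j}$ proves (5) for $X_m$ with constant $4\cdot49+2<200$. The inequality passes to $\ell_2$-sums, and Lemma 3 gives Markov cotype 2.

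Next we prove superreflexivity. Let $f_0,\dots,f_T$ be an $X_m$-valued martingale on a finite probability space. Decompose $f_T1_{\Omega_{j+1}}=y+z$ optimally for $p_{j+1}$, restrict to $\Omega_j$, and take conditional expectations. This gives

$$\sum_s\mathbb E\,p_j(f_s-f_{s-1})^2\le\mathbb E|y|^2+4T\varepsilon_j^2\,\mathbb E|z|_{\mathcal U_{j+1}}^2\le\Bigl(1+\frac T{256}\Bigr)\mathbb E\,p_{j+1}(f_T)^2.$$

Together with (15), we get

$$\sum_s\mathbb E\|f_s-f_{s-1}\|^2\le\Bigl(6+\frac T{64}\Bigr)\mathbb E\|f_T\|^2.$$

This also passes to $X$. Since $6+T/64<T/16$ for $T>128$, Theorem 5 shows that $X$ is superreflexive.

For the negative assertions, let $(Z_s)$ be the stationary simple random walk on $G$. For a directed edge $e\in W_0$ with reverse $\bar e$, put $\omega(e)=1_{\{e\}}-1_{\{\bar e\}}$. Identify $X_m^*$ with $H$ by the inner product. Since $\sigma_0\le\varepsilon_0^2$,

$$\|\omega(e)\|_{X_m^*}^2\le p_0^*(\omega(e))^2=2\sigma_0+\varepsilon_0^{-2}\sigma_0^2\le3\sigma_0. \tag{16}$$

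With probability at least $1/2$, the first $n$ steps form a segment $I$. In that case $(\omega_n,1_{U(I)})=n\sigma_0$, and (15) gives $\|\omega_n\|_{X_m^*}^2\ge n^2\sigma_0^24^m/2$. By Lemma 2, any Markov type 2 constant of $X_m^*$ is at least $n\sigma_04^m/12=2^m/24$.

Finally, take $\mathbb E\tau=n$ and let $g$ be as in Lemma 2. The values of $\omega$ on the $16n^2$ edges leaving a vertex are orthogonal, so their mean has norm $\sqrt{2\sigma_0}/(4n)$ in $H$. Hence $|g|\le\sqrt{2\sigma_0}/4$ and $(\omega(e),\omega(e)+\nabla g(e))\ge\sigma_0$. The norm of $Y_m$ dominates $p_0$, so (16) gives

$$\|\omega(e)+\nabla g(e)\|_{Y_m}^2\ge\sigma_0/3.$$

After backtracking is cancelled, $\omega_\tau$ is a sum of at most $1+\tau/n$ vectors $(1_{U(I)}-1_{U(\bar I)})1_{W_0}$. By (15) and $\mathbb E(1+\tau/n)^2\le6$, we get $\mathbb E\|\omega_\tau\|_{Y_m}^2\le48\cdot4^{-m}$. By Lemma 2, any Markov cotype 2 constant of $Y_m$ is at least $2^m/288$. Letting $m\to\infty$ completes the proof. □

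*Remark 11.* The functionals $1_{U(I)}$ that detect the failure of Markov type depend on both ends of the walk. The longer segments in $\Omega$ prevent them from being close to increments of a harmonic function. The quotient $Y$ discards those coordinates, and this is why it loses Markov cotype 2.

## 4. The Extension Problem for Inverse Strongly Monotone Operators

We first connect the trace inequality with extension. The minimax argument follows Ball's method for Lipschitz mappings [9].

**Theorem 12.** *Suppose that $E^*$ satisfies the trace inequality with constant $K$. Then every $\alpha$-inverse strongly monotone operator $A$ from a nonempty set $D\subset E$ into $E^*$ has an $(\alpha/K)$-inverse strongly monotone extension to $E$.*

*Proof.* Put $\beta=\alpha/K$ and fix $x_0\in D$. Let $V\subset E$ be a finite set containing $x_0$, and let $S=V\cap D$. The mappings $u:V\to\operatorname{conv}A(S)$ that agree with $A$ on $S$ form a compact convex set. On this set, consider the continuous convex functions

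$$\Phi_{xy}(u)=\beta\|u_y-u_x\|^2-\langle y-x,u_y-u_x\rangle\qquad(x,y\in V).$$

Given positive symmetric weights $w$, let $u$ be the harmonic extension of $A|_S$. By (4), (1), and (5),

$$\sum_{x,y}w_{xy}\langle y-x,u_y-u_x\rangle\ge\alpha\|\nabla u\|_\nu^2\ge\beta\|\nabla u\|_w^2.$$

Thus $\min_u\sum w_{xy}\Phi_{xy}(u)\le0$. By symmetry and continuity, this holds for all nonnegative weights. The minimax theorem gives one $u^V$ with $\Phi_{xy}(u^V)\le0$ for all $x,y\in V$.

In particular, $\|u_x^V-Ax_0\|\le\|x-x_0\|/\beta$. Take pointwise weak* limits along an ultrafilter that refines the inclusion order on the sets $V$. Each $\Phi_{xy}$ is weak* lower semicontinuous, so the limit is the required extension. □

**Theorem 13.** *If $E$ has Markov type 2 with constant $K\ge1$, then $E^*$ satisfies the trace inequality with constant $K$. Hence (a) implies (b).*

*Proof.* By (4) and duality, it suffices to show that $\|\omega\|_\nu^2\le K\|\omega\|_w^2$ for every $E$-valued form. Edges inside $S$ contribute equally to the two squared norms, so we may delete them. Normalize so that $\sum_ew_e=1$.

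Glue $r$ copies of the network along $S$, each with weights $w/r$. Keep $\omega$ on the first copy and put it equal to 0 on the others. The stationary random walk chooses a copy independently for each excursion. In its first $s$ steps, consider the event that one complete excursion uses the first copy and no other step does. Writing $|\gamma|$ for the length, Lemma 2 gives

$$\frac1r\Bigl(1-\frac1r\Bigr)^s\sum_{|\gamma|\le s}(s-|\gamma|+1)\nu(\gamma)\|\omega(\gamma)\|^2\le\frac{Ks}r\|\omega\|_w^2.$$

Multiply by $r/s$, let $r\to\infty$, and then let $s\to\infty$. □

**Theorem 14.** *Condition (b) implies (c), and (c) implies that $E$ has Rademacher type 2.*

*Proof.* Let $J$ be the set of pairs $(v,v^*)$ with $\langle v,v^*\rangle=\|v\|^2=\|v^*\|^2$. By Zorn's lemma, there is a maximal $\Gamma\subset J$ that satisfies (1) with $\alpha=1/8$. Let $A$ be a $\beta$-inverse strongly monotone extension of $\Gamma$ to $E$.

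Let $x\ne0$ and $\lambda>0$, and take $(v,v^*)\in J$ with $v=\lambda x/\|x\|$. By maximality, some $(y,y^*)\in\Gamma$ satisfies $\langle v-y,v^*-y^*\rangle\le\|v^*-y^*\|^2/8$. With $r=\|y\|$, this gives

$$\lambda r\ge\langle v,y^*\rangle\ge\lambda^2+r^2-\lambda r-\frac{(\lambda+r)^2}8\ge\frac{(\lambda+r)^2}8.$$

Hence $r\le8\lambda$ and $\langle x,y^*\rangle\ge\lambda\|x\|/8$. Therefore

$$\langle x,Ax\rangle\ge\langle x,y^*\rangle-r\|Ax-y^*\|+\beta\|Ax-y^*\|^2\ge\frac{\lambda\|x\|}8-\frac{16\lambda^2}\beta.$$

The choice $\lambda=\beta\|x\|/256$ proves (c).

Now let $A$ be a $\beta$-inverse strongly monotone operator as in (c). It is $(1/\beta)$-Lipschitz. Let $\zeta=\sum_ir_iv_i$ with independent random signs $r_i$. Averaging over one sign at a time, we get

$$c\,\mathbb E\|\zeta\|^2\le\sum_i\mathbb E\,r_i\langle v_i,A\zeta\rangle\le\frac1\beta\sum_i\|v_i\|^2.\qquad\square$$

Combining these facts with Theorem 10, we obtain our main result on operators.

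**Theorem 15.** *Let $E=X^*$, and let $F=Y^*$, regarded as a closed subspace of $E$. Both spaces are superreflexive and have type 2, and the following hold.*

1. *Every $\alpha$-inverse strongly monotone operator from a nonempty subset of $E$ into $E^*$ has an $(\alpha/200)$-inverse strongly monotone extension to $E$. However, $E$ does not have Markov type 2.*
2. *The space $F$ satisfies (c). However, some 1-inverse strongly monotone operator from a countable subset of $F$ into $F^*$ has no $\beta$-inverse strongly monotone extension to $F$ for any $\beta>0$.*

*Proof.* Superreflexivity passes to duals and subspaces. Assertion 1 follows from Theorems 10 and 12. By Theorem 14, $E$ has type 2 and satisfies (c) with some operator $A_0$. The operator $x\mapsto(A_0x)|_F$ shows that $F$ satisfies (c).

By Lemma 3 and the proof of Theorem 10, for each $m$ there are a network and a $Y_m$-valued harmonic function $u$ such that

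$$\|\nabla u\|_w^2>\frac{2^m}{300}\|\nabla u\|_\nu^2. \tag{17}$$

Choose unit coordinate vectors $b_i$, $i\in S$, in the summand $\ell_2$, using different coordinates for different $m$. Let $Y_m'$ be the sum of $Y_m$ and their span, and let $F_m\subset F$ be its dual.

Replace the boundary values $u_i$ by $u_i+\eta b_i$ and extend harmonically. For small $\eta>0$, inequality (17) remains true. With these new values, put

$$x_i=-\frac1{2\eta}\sum_{j\in S}\|u_i-u_j\|^2b_j\in F_m\qquad(i\in S).$$

Then $\langle x_i,u_j\rangle=-\|u_i-u_j\|^2/2$, and hence

$$\langle x_i-x_j,u_i-u_j\rangle=\|u_i-u_j\|^2\qquad(i,j\in S). \tag{18}$$

Translate $x$ and $u$ so that one of these pairs is $(0,0)$. Since the sums are $\ell_2$-sums, (18) then also holds for pairs that belong to different $m$. All the pairs together form the graph of a 1-inverse strongly monotone operator $A$ on a countable set.

Suppose that $A$ has a $\beta$-inverse strongly monotone extension to $F$. Restricting it to $F_m$ and taking the component in $Y_m'$ gives a $\beta$-inverse strongly monotone $A':F_m\to Y_m'$.

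Let $L:F_m\to Y_m'$ be linear, symmetric, and positive definite. For small $\lambda>0$, the operator $\lambda L$ is $\beta$-inverse strongly monotone, so $A'+\lambda L$ is $(\beta/2)$-inverse strongly monotone. It is also surjective, because it is continuous and coercive on a finite-dimensional space.

Let $u^\lambda$ be the harmonic extension of the boundary values $u_i+\lambda Lx_i$. Choose $x_i^\lambda$ with $(A'+\lambda L)x_i^\lambda=u_i^\lambda$, taking $x_i^\lambda=x_i$ on $S$. By (4),

$$\frac\beta2\|\nabla u^\lambda\|_w^2\le\sum_ew_e\langle\nabla x^\lambda(e),\nabla u^\lambda(e)\rangle=\int\langle\nabla x^\lambda(\gamma),\nabla u^\lambda(\gamma)\rangle\,d\nu.$$

The last integral involves only boundary values. By (18), it tends to $\|\nabla u\|_\nu^2$ as $\lambda\to0$. Thus (17) gives $\beta<600\cdot2^{-m}$ for every $m$, a contradiction. □

*Remark 16.* By [10] and Theorem 13, every 2-uniformly smooth space has the extension property. The 2-uniformly convex spaces of [2, 3] have cotype 2, and a space of type 2 and cotype 2 is isomorphic to a Hilbert space [23]. By Theorem 14, such a space therefore has the extension property only if it is isomorphic to a Hilbert space. These statements concern arbitrary domains. We do not claim that the domain in Theorem 15(2) can be chosen convex.

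## 5. The Extension Problem for Strongly Monotone Operators

A possibly set-valued operator $B$ is *$\alpha$-strongly monotone* if $\langle u-v,u^*-v^*\rangle\ge\alpha\|u-v\|^2$ for all $(u,u^*),(v,v^*)\in B$. In a reflexive space, this means that $B^{-1}$ is $\alpha$-inverse strongly monotone. Theorem 15 thus has the following counterpart.

**Theorem 17.** *Let $X$ and $Y$ be as in Theorem 10.*

1. *Every nonempty $\alpha$-strongly monotone $B\subset X\times X^*$ is contained in a maximal monotone operator that is $(\alpha/200)$-strongly monotone.*
2. *There are a strongly monotone $B:Y\to Y^*$ and a constant $C$ with $\|By\|\le C\|y\|$ for all $y\in Y$.*
3. *Some 1-strongly monotone operator from a countable subset of $Y$ into $Y^*$ has no strongly monotone extension to the convex hull of that subset.*

*Proof.* For assertion 1, extend $B^{-1}$ by Theorem 15. The extension is monotone, continuous, and everywhere defined, so it is maximal monotone. Its inverse is the required operator.

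For assertion 2, the operator in (c) for $F$ is continuous, monotone, and coercive on a reflexive space. By the Browder–Minty theorem [24], it maps $F$ onto $Y$. Any right inverse has the stated properties.

For assertion 3, take the inverse of the operator $A$ defined by (18). The values $u_i$ of each harmonic function in (17) lie in the convex hull of its domain. If $B$ were a $\beta$-strongly monotone extension, we could choose $x_i\in Bu_i$ for $i\notin S$. Then (4) and (18) would give $\beta\|\nabla u\|_w^2\le\|\nabla u\|_\nu^2$, contrary to (17) for large $m$. □

*Remark 18.* Borchard and Wachsmuth [25] proved that a space carrying a Lipschitz strongly monotone operator is isomorphic to a Hilbert space. Hence the operator in Theorem 17(2) cannot be chosen Lipschitz.
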